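# A Short Proof of the Forward Backward Greedy Guarantee for Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Xu and Gu (2016) bounded the estimation and feature selection errors of a forward backward greedy algorithm for row-sparse multi-task learning in terms of the number of weak features that it misses. Known analyses of such algorithms need one argument to control the number of selected features and another to control the final error. In this paper, we obtain both from a single inequality. It comes from summing restricted strong convexity around a triangle formed by two consecutive iterates and the oracle estimator. The proof is short and self-contained. It gives the full theorem with smaller constants, under a weaker sparsity condition that involves the largest sparse eigenvalue only at sparsity one.

## 1 INTRODUCTION

In multi-task learning, several related models are fitted together. When the tasks depend on a small common set of features, the matrix $\Theta^*\in\mathbb R^{d\times m}$ of their parameter vectors has few nonzero rows. A forward backward greedy algorithm searches for these rows by adding the most promising one and then discarding those that have become cheap to remove.

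Zhang (2009) introduced and analyzed this strategy for least squares. Jalali et al. (2011) gave a simpler analysis for general losses, and Jalali and Sanghavi (2012) treated multiple regression. Both of the latter require a ratio of stopping threshold to noise level that grows with the sparsity. Liu et al. (2014) removed this dependence for general losses and analyzed selection by the gradient. Tian et al. (2016) obtained the corresponding guarantee for row-sparse matrices, and Qian et al. (2017) treated general groups.

We give a new proof of the main theorem of Tian et al. (2016), their Theorem 3.5, together with the termination result on which it depends, their Theorem 3.4. The difficulty is that restricted strong convexity is available only while the active set is small. To prove that it stays small, one must combine information about two different matrices. The forward step controls the *gradient before* a row is added, whereas the backward test controls the *row norms after* it is added.

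Our proof puts both matrices into one inequality. We apply strong convexity from the old iterate to the oracle estimator, from there to the new iterate, and from there back to the old iterate. The loss values cancel, and each piece of information is used at the matrix where it is known. The resulting inequality bounds the active set. When the two iterates coincide, the same inequality gives the error bounds.

Section 2 recalls the model and the algorithm. Section 3 states the results and compares the argument with earlier ones, and Section 4 concludes. Appendix A contains the entire proof of the main theorem. Appendix B treats the square loss.

**Notation** For a matrix $\Theta$, we write $\Theta_i$ for row $i$ and $\Theta_{*k}$ for column $k$. The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the trace inner product is $\langle\cdot,\cdot\rangle$. The number of nonzero rows is $\|\Theta\|_{0,2}$, and $\|\Theta\|_{\infty,2}=\max_i\|\Theta_i\|$. The matrix $\Theta_F$ is obtained by zeroing the rows outside $F$. The $i$-th standard basis vector is $e_i$.

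## 2 THE METHOD

### 2.1 THE MODEL AND ESTIMATOR

Let $F^*$ be the set of nonzero rows of $\Theta^*$, and let $s^*=|F^*|\ge1$. The data define a twice continuously differentiable loss $\mathcal L:\mathbb R^{d\times m}\to\mathbb R$, such as the negative log likelihood of $m$ generalized linear models. One estimates $\Theta^*$ by approximately minimizing $\mathcal L$ over matrices with few nonzero rows.

For a set $F$ of rows, the *fit on $F$* is
$$\widehat\Theta(F)=\operatorname{argmin}\{\mathcal L(\Theta):\Theta_i=0\text{ for all }i\notin F\}.$$
By first order optimality, the gradient of $\mathcal L$ at $\widehat\Theta(F)$ vanishes on the rows in $F$.

### 2.2 THE ALGORITHM

The following is Algorithm 1 of Tian et al. (2016). At all times $\Theta^{(t)}=\widehat\Theta(F^{(t)})$, and ties are broken arbitrarily.

**Algorithm 1 (MultiFoBa).** Given $\epsilon>0$, start with $t=0$ and $F^{(0)}=\emptyset$, and repeat the following round.

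1. *Stopping test.* If $\|\nabla\mathcal L(\Theta^{(t)})\|_{\infty,2}<\epsilon$, stop and output $\Theta^{(t)}$.
2. *Forward step.* Form $F^{(t+1)}$ by adding to $F^{(t)}$ an index $i\notin F^{(t)}$ that maximizes $\|\nabla\mathcal L(\Theta^{(t)})_i\|$. Store $\delta^{(t+1)}=\mathcal L(\Theta^{(t)})-\mathcal L(\Theta^{(t+1)})$, and increase $t$ by one.
3. *Backward steps.* While
$$\min_{i\in F^{(t)}}\mathcal L(\Theta^{(t)}-e_i\Theta^{(t)}_i)-\mathcal L(\Theta^{(t)})<\delta^{(t)}/2,$$
form $F^{(t-1)}$ by deleting a minimizing index from $F^{(t)}$, and decrease $t$ by one. No deletion is attempted when $t=0$.

Thus $t$ is the size of the active set, and $\delta^{(t)}$ is the gain of the most recent forward step that led to size $t$.

## 3 MAIN THEORETICAL RESULTS

We keep the definition and the assumption of Tian et al. (2016).

**Definition 3.1 (Sparse Eigenvalues).** Let $\rho_-(r)$ and $\rho_+(r)$ be the infimum and the supremum of $u^\top\nabla^2_{\Theta_{*k}}\mathcal L(\Theta)u$ over all tasks $k$, all $\Theta$, and all unit vectors $u$ with at most $r$ nonzero entries.

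**Assumption 3.2 (Decomposable Loss Function).** The loss has the form $\mathcal L(\Theta)=\sum_{k=1}^m\ell_k(\Theta_{*k})$.

Taylor's theorem, applied to each column, gives
$$\frac{\rho_-(r)}2\|\Delta\|_F^2\le\mathcal L(\Theta+\Delta)-\mathcal L(\Theta)-\langle\nabla\mathcal L(\Theta),\Delta\rangle\le\frac{\rho_+(r)}2\|\Delta\|_F^2\quad\text{if }\|\Delta\|_{0,2}\le r.\tag{3.1}$$

Fix an integer $s$ with $\rho_-(s)>0$, and put
$$\mu=\rho_-(s),\qquad\beta=\rho_+(1),\qquad\kappa=\beta/\mu\ge1.$$
By (3.1), the fit on any set of at most $s$ rows exists and is unique. The *oracle estimator* is $\widehat\Theta_O=\widehat\Theta(F^*)$. Our conditions are
$$s\ge(4\kappa^2+2)s^*+1,\tag{3.2}$$
$$\epsilon>2\sqrt2\,\kappa\,\|\nabla\mathcal L(\widehat\Theta_O)\|_{\infty,2}.\tag{3.3}$$

We first address termination.

**Theorem 3.3.** Suppose that Assumption 3.2, (3.2) and (3.3) hold. Then Algorithm 1 stops after finitely many steps, with $t\le(4\kappa^2+1)s^*<s-s^*$.

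The main theorem bounds the errors of the output.

**Theorem 3.4.** Under the conditions of Theorem 3.3, the output of Algorithm 1 satisfies
$$\|\Theta^{(t)}-\Theta^*\|_F\le\frac{\sqrt2\,\epsilon}{\rho_-(s)}\sqrt{s_2^*}+\frac{\sqrt{s^*}}{\rho_-(s^*)}\big\|[\nabla\mathcal L(\Theta^*)]_{F^*}\big\|_{\infty,2},\tag{3.4}$$
$$\frac{\rho_-(s)^2}{4\rho_+(1)^2}\,|F^{(t)}\setminus F^*|\le|F^*\setminus F^{(t)}|\le\frac32s_2^*,\tag{3.5}$$
where
$$s_2^*=\Big|\Big\{i\in F^*\setminus F^{(t)}:\|\Theta_i^*\|<\frac{2\sqrt2\,\epsilon}{\rho_-(s)}+\big\|[\widehat\Theta_O-\Theta^*]_{F^*}\big\|_{\infty,2}\Big\}\Big|.$$

Model selection consistency is an immediate consequence.

**Corollary 3.5.** If in addition $s_2^*=0$, then $F^{(t)}=F^*$ and the first term of (3.4) vanishes.

**Remark 3.6.** These statements contain Theorems 3.4 and 3.5 and Corollary 3.6 of Tian et al. (2016). Condition (3.3) and the definition of $s_2^*$ are exactly theirs. Their condition on $s$ is
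$$s\ge(s^*+1)\Big\{2\kappa^2\Big(\sqrt{\rho_+(s)/\rho_-(s)}+1\Big)^2+1\Big\}.$$
The right side is at least $(s^*+1)(8\kappa^2+1)$, so this condition implies (3.2). Their two terms in (3.4) are each twice ours. In (3.5) they have $8$ and $2$ where we have $4$ and $3/2$.

**Remark 3.7.** Several ingredients are standard. Lemma A.1, the attention to rounds without a deletion, the comparison with the oracle, and the split into weak and strong rows come from Zhang (2009) and Liu et al. (2014). Finite termination uses the familiar pairing of each deletion with a forward step, as explained by Jalali and Sanghavi (2012). Summing convexity inequalities around a cycle is the classical proof that gradients of convex functions are cyclically monotone (Rockafellar, 1966). Our contribution is Lemma A.2 and the observation that it proves both theorems.

**Remark 3.8.** The simplest earlier analysis that we know is that of Jalali et al. (2011). It has separate lemmas for the final forward step, the final backward step, the error and the stopping size, and its threshold condition is too restrictive to give Theorem 3.4. Qian et al. (2017), who obtain bounds of the present type, also prove a lemma comparing the loss of an iterate with that of the oracle. The sparsity conditions of Liu et al. (2014), Tian et al. (2016) and Qian et al. (2017) all involve smoothness at sparsity $s$.

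Here the size bound and the error bound are two cases of one lemma. No comparison of loss values with the oracle is needed, because they cancel. Smoothness is used only along one row at a time. Our comparison with Tian et al. (2016) is based on their main text, as their supplement was not available to us.

### 3.1 HIGH PROBABILITY RESULTS FOR SQUARE LOSS

Let $y^{(k)}=X^{(k)}\Theta^*_{*k}+w_k$, where the designs $X^{(k)}\in\mathbb R^{n\times d}$ are fixed and the $w_k\sim N(0,\sigma^2I)$ are independent, with $\sigma>0$. Put
$$\mathcal L(\Theta)=\frac1{2n}\sum_{k=1}^m\|X^{(k)}\Theta_{*k}-y^{(k)}\|^2,\qquad\nu=\sigma\Big(\sqrt{\frac mn}+2\sqrt{\frac{\log d}n}\Big).$$

**Theorem 3.9.** Suppose that every design column has norm at most $\sqrt n$, that $\rho_-(s)>0$, and that (3.2) holds. Take $\epsilon=2\sqrt2\,\kappa\nu$, and let $\tilde s_2$ be the number of $i\in F^*\setminus F^{(t)}$ with $\|\Theta^*_i\|\le9\rho_+(1)\nu/\rho_-(s)^2$. With probability at least $1-1/d-e^{-s^*m/2}$,
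$$\|\Theta^{(t)}-\Theta^*\|_F\le\frac{\rho_+(1)\sigma}{\rho_-(s)^2}\Big(6\sqrt{\frac{s^*m}n}+8\sqrt{\frac{\tilde s_2\log d}n}\Big),$$
and $F^{(t)}=F^*$ if $\tilde s_2=0$.

**Remark 3.10.** Since $e^{-s^*m/2}\le1/s^*$, this gives the conclusions of Theorem 3.8 and Corollary 3.10 of Tian et al. (2016). Those statements leave the choice of $\epsilon$ implicit. Some upper restriction is necessary, because a very large $\epsilon$ makes the algorithm output zero.

## 4 CONCLUSIONS AND FUTURE WORK

One inequality among three fits controls the active set, the estimation error and the selection error of the forward backward greedy algorithm. It requires only restricted strong convexity and smoothness along single rows. We have not determined whether the quadratic dependence on $\kappa$ in (3.2) is necessary.

## A PROOFS OF THE MAIN RESULTS

Throughout the appendices we write $O=\widehat\Theta_O$.

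### A.1 TWO LEMMAS

The first lemma says that rows which survive the backward steps are large.

**Lemma A.1.** Consider a stopping test with $t\ge1$. Let $U$ be the starting matrix of the forward step that stored the current $\delta^{(t)}$, and let $\gamma=\|\nabla\mathcal L(U)\|_{\infty,2}$. Then $\gamma\ge\epsilon$, and $\|\Theta^{(t)}_i\|\ge\gamma/(\sqrt2\beta)$ for all $i\in F^{(t)}$. In particular, $F^{(t)}$ is the row support of $\Theta^{(t)}$.

*Proof.* The algorithm did not stop at $U$, so $\gamma\ge\epsilon$. The gradient vanishes on active rows, so the row $j$ selected at $U$ has $\|\nabla\mathcal L(U)_j\|=\gamma$. For $i\in F^{(t)}$,
$$\frac{\gamma^2}{2\beta}\le\delta^{(t)}\le2\big[\mathcal L(\Theta^{(t)}-e_i\Theta_i^{(t)})-\mathcal L(\Theta^{(t)})\big]\le\beta\|\Theta_i^{(t)}\|^2.$$
The first inequality holds because, by (3.1) with $r=1$, changing only row $j$ of $U$ by $-\nabla\mathcal L(U)_j/\beta$ already gains at least $\gamma^2/(2\beta)$. The second is the exit condition of the backward loop. The third is (3.1) with $r=1$, since $\nabla\mathcal L(\Theta^{(t)})_i=0$. ∎

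The second lemma does not refer to the algorithm.

**Lemma A.2.** Assume (3.3). Let $U$ and $V$ be the fits on sets $E\subseteq F$, respectively, where $|F\cup F^*|\le s$. Suppose that for some $\gamma\ge\epsilon$,
$$\|\nabla\mathcal L(U)\|_{\infty,2}\le\gamma\qquad\text{and}\qquad\|V_i\|\ge\frac\gamma{\sqrt2\beta}\quad\text{for all }i\in F.$$
Then, with $A=F^*\setminus E$ and $B=F\setminus F^*$,
$$\frac12\|V-O\|_F^2\le\sum_{i\in A}\|O_i\|\Big(\frac{2\gamma}\mu-\|O_i\|\Big).\tag{A.1}$$
Consequently $|B|\le4\kappa^2|A|$.

*Proof.* All three matrices are supported in $F\cup F^*$. Add the lower bounds (3.1) for the moves $U\to O$, $O\to V$ and $V\to U$. The loss values cancel. With
$$q_i=\|U_i-O_i\|^2+\|O_i-V_i\|^2+\|V_i-U_i\|^2,$$
what remains is
$$\frac\mu2\sum_iq_i\le\langle\nabla\mathcal L(U),U-O\rangle+\langle\nabla\mathcal L(O),O-V\rangle+\langle\nabla\mathcal L(V),V-U\rangle.$$

The three gradients vanish on $E$, $F^*$ and $F$, respectively. So the first inner product involves only rows in $A$, where $U_i=0$. The second involves only rows in $B$, where $O_i=0$. The third is zero. For $i\in B$, condition (3.3) gives
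$$\|\nabla\mathcal L(O)_i\|\le\frac\mu2\cdot\frac{\epsilon}{\sqrt2\beta}\le\frac\mu2\|V_i\|.$$
By the Cauchy–Schwarz inequality in each row,
$$\sum_iq_i\le\frac{2\gamma}\mu\sum_{i\in A}\|O_i\|+\sum_{i\in B}\|V_i-O_i\|^2.\tag{A.2}$$

Every row has $q_i\ge\frac32\|V_i-O_i\|^2$, because $\|x\|^2+\|y\|^2\ge\frac12\|x+y\|^2$. A row in $A$ has $q_i\ge\|O_i\|^2+\|V_i-O_i\|^2$, because $U_i=0$. Use the second bound on $A$ and the first elsewhere. As $A$ and $B$ are disjoint,
$$\sum_iq_i\ge\frac12\|V-O\|_F^2+\sum_{i\in A}\|O_i\|^2+\sum_{i\in B}\|V_i-O_i\|^2.$$
Comparing with (A.2) proves (A.1).

Finally, each row in $B$ contributes at least $\gamma^2/(4\beta^2)$ to the left side of (A.1), and each term on the right is at most $\gamma^2/\mu^2$. Hence $|B|\le4\kappa^2|A|$. ∎

### A.2 PROOF OF THEOREM 3.3

Let $K=(4\kappa^2+1)s^*$. We show by induction that $t\le K$ at every stopping test. This holds initially. Suppose that a round starts with an active set $E$ of size at most $K$, and that its forward step produces $F$. By (3.2), $|F\cup F^*|\le K+1+s^*\le s$, so all fits in this round exist.

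If the round deletes a row, it ends with at most $|E|\le K$ rows. Otherwise it ends with $F$, and Lemma A.1 supplies the hypotheses of Lemma A.2 for $U=\widehat\Theta(E)$, $V=\widehat\Theta(F)$ and $\gamma=\|\nabla\mathcal L(U)\|_{\infty,2}$. Then
$$|F|\le s^*+|F\setminus F^*|\le s^*+4\kappa^2s^*=K,$$
which completes the induction.

To see that the algorithm stops, consider $\mathcal L(\Theta^{(t)})+\frac12\sum_{j=1}^t\delta^{(j)}$. A forward step lowers this quantity by half its gain, which is at least $\epsilon^2/(4\beta)$ by the proof of Lemma A.1. A backward step also lowers it, since the loss rises by less than the discarded term $\delta^{(t)}/2$. The quantity is bounded below, because the gains are positive and there are finitely many fits. So there are finitely many forward steps, and at most as many backward steps. ∎

### A.3 PROOF OF THEOREM 3.4

Apply Lemma A.2 to the output, with $E=F=F^{(t)}$ and $\gamma=\epsilon$. Its hypotheses hold by Theorem 3.3, the stopping test and Lemma A.1. The conclusion $|B|\le4\kappa^2|A|$ is the first inequality of (3.5).

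Each term on the right of (A.1) is at most $\epsilon^2/\mu^2$. A row of $A$ that is not counted by $s_2^*$ has $\|O_i\|\ge2\sqrt2\,\epsilon/\mu$ by the triangle inequality. Its term is therefore at most $(4\sqrt2-8)\epsilon^2/\mu^2\le-2\epsilon^2/\mu^2$. Thus
$$0\le\frac{\mu^2}{2\epsilon^2}\|\Theta^{(t)}-O\|_F^2\le s_2^*-2(|A|-s_2^*)\le s_2^*.$$
This gives $|A|\le\frac32s_2^*$, which completes (3.5), and also
$$\|\Theta^{(t)}-O\|_F\le\frac{\sqrt2\,\epsilon}\mu\sqrt{s_2^*}.\tag{A.3}$$

It remains to bound $D=\Theta^*-O$. This matrix is supported in $F^*$, where $\nabla\mathcal L(O)$ vanishes. Adding the lower bounds (3.1) for $O\to\Theta^*$ and $\Theta^*\to O$ gives
$$\rho_-(s^*)\|D\|_F^2\le\langle\nabla\mathcal L(\Theta^*),D\rangle\le\sqrt{s^*}\,\big\|[\nabla\mathcal L(\Theta^*)]_{F^*}\big\|_{\infty,2}\|D\|_F.$$
Together with (A.3) and the triangle inequality, this proves (3.4). ∎

## B PROOF OF THEOREM 3.9

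We use the following case of Gaussian concentration (Boucheron et al., 2013, Theorem 5.6). If $z\in\mathbb R^p$ is a centered Gaussian vector with covariance at most $v^2I$, where $v>0$, then
$$\mathbb P\big(\|z\|\ge v(\sqrt p+u)\big)\le e^{-u^2/2}\qquad\text{for all }u\ge0.\tag{B.1}$$

Let $Z_k$ consist of the columns of $X^{(k)}$ indexed by $F^*$, and let $P_k$ be the orthogonal projection onto their span. Entry $(i,k)$ of $\nabla\mathcal L(O)$ equals $-n^{-1}X_{*i}^{(k)\top}(I-P_k)w_k$, which has variance at most $\sigma^2/n$.

On $F^*$, column $k$ of $O-\Theta^*$ equals $(Z_k^\top Z_k)^{-1}Z_k^\top w_k$. Its covariance is at most $\sigma^2I/(n\mu)$. The column normalization gives $\mu\le\beta\le1$, so this is at most $\kappa^2\sigma^2I/(n\mu^2)$. All these variables are centered Gaussian, and different tasks are independent.

Apply (B.1) with $u=2\sqrt{\log d}$ to each row of $\nabla\mathcal L(O)$ outside $F^*$ and to each row of $O-\Theta^*$ inside $F^*$. Apply it once more to the whole of $O-\Theta^*$ on $F^*$, with $p=s^*m$ and $u=\sqrt{s^*m}$. With probability at least $1-1/d-e^{-s^*m/2}$,
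$$\|\nabla\mathcal L(O)\|_{\infty,2}<\nu,\qquad\|O-\Theta^*\|_{\infty,2}\le\frac{\kappa\nu}\mu,\qquad\|O-\Theta^*\|_F\le\frac{2\kappa\sigma}\mu\sqrt{\frac{s^*m}n}.$$

The first bound gives (3.3). By the second, the threshold defining $s_2^*$ is at most $9\kappa\nu/\mu$, so $s_2^*\le\tilde s_2\le s^*$. Then (A.3) gives
$$\|\Theta^{(t)}-O\|_F\le\frac{4\kappa\nu}\mu\sqrt{\tilde s_2}\le\frac{\kappa\sigma}\mu\Big(4\sqrt{\frac{s^*m}n}+8\sqrt{\frac{\tilde s_2\log d}n}\Big).$$
Adding the third bound proves the error estimate. If $\tilde s_2=0$, then $s_2^*=0$, and Corollary 3.5 gives $F^{(t)}=F^*$. ∎
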